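# Formation Without Positioning: Small-Noise Accuracy Limits When Link Outages Are the Only Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A packet is decoded only if the receiver lies in the communication region of the transmitter, so every link outage is a measurement. This article asks how accurately second-order agents with bounded process noises can hold a formation when they have no other measurement. We assume deterministic path loss, one packet per sampling period $h$, a common orientation, and dimension at least two. Each packet has $q$ layers whose communication radii can be adapted. For two agents with spacing $d$ and relative position and velocity noise radii $r_p,r_v$, we prove the following in the small-noise limit. If $r_v=0$, the optimal worst-case error with one layer is asymptotically $2\sqrt{r_pd}$, and it is attained at constant transmit power. With exact range measurements, the optimal error is asymptotically $\sqrt{(2r_p+hr_v)d}$. Finitely many layers attain this same constant: for a fixed ratio of the two noises, the least number is two if $r_v=0$ and four if $r_v>0$. With velocity noise and fewer than four layers, the optimum is determined within a factor $\sqrt6$. The designs lose an arbitrarily small fraction of the packets. When decoding outcomes are pooled, the same laws hold on all links of a tree simultaneously.

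## I. Introduction

### A. Motivation and Related Work

A multi-agent system (MAS) that moves in formation relies on wireless links, and whether a link works depends on where the agents are. Chen, Cong, Zhou, Cheng, and Wang [1] modeled this coupling for second-order agents with bounded noises. Their *communication region* is the ball in which the channel capacity exceeds the data rate. They assume that each agent knows its own state, and they adjust the transmit power so that no neighbor leaves the ball.

The coupling can also be used in the opposite direction: a lost packet shows that the receiver is outside a known ball around the transmitter. If positioning is unavailable, for example under jamming, the agents have no measured states to exchange, and such events may be their only information. It is then natural to ask what accuracy the communication region provides as a sensor.

The closest work in control theory falls into two classes:

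- **Exact-range class:** Agents measure distances but not directions, and move in order to recover the missing information. Examples are the stop-and-go strategy of [2], localization of a drifting source under persistent excitation [3], and dither-based formation control [4]. The probing motion is itself a formation error. These works establish convergence or robustness of particular designs.

- **Coarse-information class:** In [5], [6], agents receive the signs of the components of their relative position errors. In [7], quantized or binary distances are combined with directions, and in [8], agents with proximity measurements move on a known curve. Thus directions are either measured or supplied by the geometry.

In sensor networks, limits on tracking with binary proximity sensors were derived in [9] for a field of many static sensors. In control over finite-rate channels, bounded disturbances are handled by adaptive quantizers [10] and nonstochastic information theory [11]. There the encoder has wide freedom in partitioning its observations, whereas a link can only test membership in a ball centered at the transmitter.

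To our knowledge, the optimal worst-case formation error has not been determined for link outages, or for exact ranging.

### B. Our Contributions

We keep the dynamics and the deterministic channel of [1], with one packet per sampling period, and remove all state measurements. Agents move in $\mathbb R^n$, $n\ge2$, with a common orientation. A packet has $q$ layers, each with an adjustable communication radius. The contributions are as follows.

- We prove a non-asymptotic lower bound on the worst-case error of two agents. It holds for every $q$, every control law, and every adaptation of power and data rate (Theorem 1).

- We give an integrated design (Theorem 3) that meets this bound in the small-noise limit if there is no velocity noise or if $q\ge4$. The constants do not depend on $n$. In the other cases the design is asymptotically within a factor $\sqrt6$.

- Consequently, we find the least number of layers that is asymptotically as good as exact ranging (Corollary 1). It is two without velocity noise and four with a fixed positive proportion of it. Without velocity noise, a single layer costs exactly a factor $\sqrt2$ in the limit.

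- For $N$ agents that pool their decoding outcomes, the results hold link by link on trees. On any graph, an error of the order of the square root of the noise is unavoidable (Theorem 2 and Corollary 2).

### C. Article Organization

Section II gives the model and the problems. Section III derives the fundamental limits. Section IV presents the integrated design and numerical examples, and Section V concludes. The longer proofs are in the appendices.

### D. Notation

The Euclidean norm is $\|\cdot\|$, and $\mathcal B[c,r]$ is the closed ball with center $c$ and radius $r$. The first two coordinate vectors are $e_1,e_2$. We write $x=(x^1,x^\perp)\in\mathbb R\times\mathbb R^{n-1}$ and $t_+=\max\{t,0\}$. The letter $C$ denotes absolute constants that may change from line to line.

## II. System Model and Problem Description

### A. System Model

Agent $i\in\{1,\dots,N\}$ moves in $\mathbb R^n$, $n\ge2$, according to

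$$
p_{i,k+1}=p_{i,k}+hv_{i,k}+\tfrac{h^2}{2}u_{i,k}+w^p_{i,k},\qquad
v_{i,k+1}=v_{i,k}+hu_{i,k}+w^v_{i,k}. \tag{1}
$$

Inputs are unconstrained and are expressed in a common orientation. The noises are arbitrary sequences with $\|w^p_{i,k}\|\le r_p/2$ and $\|w^v_{i,k}\|\le r_v/2$, so the relative noises of a pair have radii $r_p$ and $r_v$. Set

$$
\rho=r_p+hr_v>0,\qquad \sigma=2r_p+hr_v .
$$

The desired relative positions are $\Delta_{ij}=\Delta_i-\Delta_j$. The agents start in this formation with a common velocity. They measure neither their states nor their noises.

Let $\mathcal E$ be the set of monitored links. At each step, a packet with $q$ layers is sent on each link, using separate bands. As in [1], a layer with data rate $\mu$ and power $P$ is decoded exactly when the distance between the two agents is less than

$$
R=d_0\left(\frac{g_{d_0}P}{(2^{\mu/B_w}-1)W}\right)^{1/\psi}. \tag{2}
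$$

Here $B_w$ is the bandwidth, $W$ the noise power, $\psi$ the path loss exponent, and $g_{d_0}$ the gain at the reference distance $d_0$. Choosing powers and data rates therefore amounts to choosing $q$ radii.

**Definition 1 (Report and Policy).** The *report* of a link at step $k$ is the list of its decoded layers. We write $q=\infty$ when the report is the exact distance. A *policy* chooses the radii at step $k$ as functions of all earlier reports, and the inputs at step $k$ as functions of all reports up to step $k$.

Since all reports are pooled, no payload could give a policy further information.

### B. Problem Description

**Definition 2 (Accuracy).** A policy achieves accuracy $\delta$ on the pair $(i,j)$ if every admissible noise sequence gives

$$
\limsup_{k\to\infty}\|p_{i,k}-p_{j,k}-\Delta_{ij}\|\le\delta .
$$

For $N=2$ and $\|\Delta_{21}\|=d>0$, let $\delta_q^*$ be the infimum of the achievable accuracies.

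**Problem 1 (Fundamental Limits of Accuracy).** What is $\delta_q^*$, and how many layers are needed to match $\delta_\infty^*$?

**Problem 2 (Integrated Design).** How should the motion and the radii be chosen to attain this accuracy while delivering most packets?

## III. Analysis of Fundamental Limits of Accuracy

We first describe the displacements that the noises can cause. We then bound the accuracy of a single link and of a network.

### A. Analysis of Drift Range

For two agents, let $p_k=p_{2,k}-p_{1,k}$, and define $v_k,u_k,w^p_k,w^v_k$ likewise. Choose coordinates so that $\Delta:=\Delta_{21}=de_1$. Then

$$
p_k=\Delta+z_k+\xi_k,\qquad \xi_k=\sum_{l=0}^{k-1}\big(w^p_l+(k-1-l)hw^v_l\big), \tag{3}
$$

where $z_0=V_0=0$ and

$$
z_{k+1}=z_k+\tfrac h2(V_k+V_{k+1}),\qquad V_{k+1}=V_k+hu_k. \tag{4}
$$

The input $u_k$ can place $z_{k+1}$ anywhere. We call $\xi$ the *drift*. Its second differences have norm at most $\sigma$.

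Let $\mathcal X(a,b)$ be the set of drifts generated by noises of radii $a$ and $b$. It is symmetric, and $\mathcal X(a,b)+\mathcal X(a',b')\subseteq\mathcal X(a+a',b+b')$.

**Lemma 1 (Drift Range).**

(i) $\mathcal X(a,b)$ contains every sequence with $\xi_0=\xi_1=0$ whose increments have norm at most $a+hb/2$.

(ii) For $k\ge2$, every initial segment $\xi_0,\dots,\xi_{k-1}$ of an element of $\mathcal X(a,b)$ can be continued with any $\xi_k$ in some closed ball of radius $a+hb$.

*Proof.* For (i), assume $2a+hb>0$, since the other case is trivial. Let $f_k=\xi_{k+1}-\xi_k$ and $\lambda=hb/(2a+hb)$. The noises $w^p_k=(1-\lambda)f_k$ and $hw^v_k=\lambda(f_{k+1}-f_k)$ are admissible and generate $\xi$. For (ii), the term $w^p_{k-1}+hw^v_{k-2}$ enters $\xi_k$, and neither noise enters an earlier value. ∎

### B. Fundamental Limit for a Single Link

Define, with $4/\infty=0$,

$$
A_q=\max\{2,4/q\}\,r_p+\max\{1,4/q\}\,hr_v. \tag{5}
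$$

**Theorem 1 (Fundamental Limit of Accuracy).** For all $n\ge2$ and $q\in\{1,2,\dots,\infty\}$,

$$
\delta_q^*\ge\sqrt{A_qd}-A_q/2 .
$$

*Proof.* See Appendix A. ∎

**Remark 1.** The proof lets two trajectories separate slowly across the line of sight while their reports remain equal. Probing makes their distances to the transmitter differ, and each noise can hide this in one of two ways. It can *mask* the difference by moving the trajectories in opposite radial directions. It can also *dodge*, moving both together until no communication radius lies between them. Masking gives the coefficients $2$ and $1$ in (5), and dodging gives $4/q$.

### C. Fundamental Limits for Networks

**Theorem 2 (Network Limits).**

(i) If $\mathcal E$ is a tree, any accuracy achieved on a link $(i,j)$ is at least $\sqrt{A_q\|\Delta_{ij}\|}-A_q/2$.

(ii) Let $d_{\max}=\max_{i,j}\|\Delta_{ij}\|$. For any $\mathcal E$ and any $q\le\infty$, an accuracy achieved on all pairs is at least $\sqrt{\sigma d_{\max}/8}-\sigma/16$.

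*Proof.* See Appendix B. ∎

## IV. Integrated Design of Formation Control and Power Control

Near the desired position, the distance is approximately $p^1+\|p^\perp\|^2/(2d)$. Lateral errors are therefore visible only through the curvature of the communication region. Section IV-A shows how to compare the curvature terms at two lateral positions in spite of radial drift. Section IV-B chooses these positions.

### A. Comparison Test Design

Define

$$
\bar A_q=\begin{cases}A_q,& r_v=0\ \text{ or }\ q\ge4,\\[1mm]
\dfrac{q+1}{q-1/2}\,(4r_p+5hr_v),& r_v>0\ \text{ and }\ q\le3.\end{cases} \tag{6}
$$

Comparing coefficients gives $A_q\le\bar A_q\le6A_q$ and $\rho\le\bar A_q\le20\rho$.

**Proposition 1 (Comparison Test).** Let $\gamma\in(0,1)$ and $E\ge1$. Let $\xi$ be a scalar drift with noise radii $r_p,r_v$, and let $F,F'\in[0,12\rho]$ be unknown constants. At each step, a tester selects $Y_k=\xi_k+F$ or $Y_k=\xi_k+F'$ and compares $Y_k$ with up to $q$ thresholds simultaneously. Assume that:

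- an estimate of $\xi_k$ with error at most $E\rho$ is available in advance at each step;
- a comparison can be wrong only if its threshold is within $\iota=\gamma\rho/24$ of $Y_k$.

Then there is a test of length $K=\lceil C(\ln(E/\gamma)+1/\gamma)\rceil$, using only thresholds within $CE\rho$ of $Y_k$, that produces:

(a) a correct assertion, which is either $F-F'\ge-\bar A_q/2-\gamma\rho$ or $F-F'\le\bar A_q/2+\gamma\rho$;

(b) estimates of $\xi$ at two consecutive steps of the test, with error at most $C\rho$.

*Proof.* See Appendix C. ∎

**Remark 2.** The test needs only the approximate sign of one difference of $Y$, and the time of that difference does not matter. Each step either reveals a sign or localizes $Y$ more tightly, which helps the next attempt. This is why a finite number of layers can match exact ranging.

### B. Integrated Design

The two probing positions should be far apart, yet both must respect the accuracy requirement for every possible drift. The following classical fact provides such positions in every direction.

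**Lemma 2 (Constant-Width Completion [12]).** Every nonempty subset of $\mathbb R^m$ of diameter at most $D$ lies in a convex body of constant width $D$. This body has diameter $D$. Hence, for each unit vector $\theta$, its minimizer $s$ and maximizer $s'$ of $\langle\cdot,\theta\rangle$ satisfy $s'-s=D\theta$.

The design works in epochs:

1. Enclose the set of possible lateral drifts in a body of constant width $D$, with $D$ slightly larger than $\sqrt{\bar A_qd}$.
2. For each direction in a fixed finite set, run the comparison test between the endpoints $s,s'$ and discard the excluded drifts.
3. Rest inside the communication region and remove the velocity accumulated during the tests.

**Theorem 3 (Integrated Design).** For every $n\ge2$ and $\gamma>0$ there is $\epsilon_0>0$ with the following property. If $N=2$ and $\rho\le\epsilon_0d$, then for every $q$ there is a policy such that, for all admissible noises:

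(i) $\|p_k-\Delta\|\le(1+\gamma)\sqrt{\bar A_qd}$ for all $k$;

(ii) $h\|v_k\|$ and $h^2\|u_k\|$ are at most $C_{n,\gamma}\sqrt{\rho d}$ for all $k$;

(iii) the long-run fraction of steps at which some layer is lost is at most $\gamma$.

For $q=1$, the policy uses the constant radius $R=d$.

*Proof.* See Appendix D. ∎

**Corollary 1 (Optimal Accuracy and Number of Layers).** Fix $n\ge2$ and let $\rho/d\to0$. Then

$$
\begin{aligned}
\delta_q^*&\sim\sqrt{(2r_p+hr_v)d} &&\text{if } 4\le q\le\infty,\\
\delta_q^*&\sim\sqrt{2r_pd} &&\text{if } r_v=0,\ q\ge2,\\
\delta_1^*&\sim2\sqrt{r_pd} &&\text{if } r_v=0.
\end{aligned}
$$

In all other cases, $1-o(1)\le\delta_q^*/\sqrt{A_qd}\le\sqrt6+o(1)$. If the ratio $r_p:hr_v$ is fixed, then $\delta_q^*/\delta_\infty^*\to1$ if and only if either $q\ge4$, or $r_v=0$ and $q\ge2$.

*Proof.* The estimates follow from Theorems 1 and 3. For the last claim, (5) shows that $A_q=\sigma$ exactly in the stated cases. Otherwise $A_q/\sigma$ is a constant larger than one. ∎

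**Corollary 2 (Trees).** Suppose $\mathcal E$ is a tree and $\rho\le\epsilon_0\|\Delta_{ij}\|$ on each link. Then one policy achieves accuracy $(1+\gamma)\sqrt{\bar A_q\|\Delta_{ij}\|}$ on all links simultaneously. If $r_v=0$ or $q\ge4$, this is asymptotically optimal on each link.

*Proof.* On a tree, the relative inputs of the links can be assigned independently. Apply Theorem 3 to each link and compare with Theorem 2(i). ∎

**Remark 3.** For two agents and $q=1$, one agent can apply zero input and transmit at constant power while the other runs the whole policy. No payload or acknowledgment is needed. Adapting the radii, and the design for general trees, require the reports to be shared as in Definition 1.

**Remark 4.** A star with $q=4$ achieves accuracy $(2+o(1))\sqrt{\sigma d_{\max}}$ on all pairs. By Theorem 2(ii), exact ranging between all $N(N-1)/2$ pairs improves this asymptotically by at most a factor $4\sqrt2$, for every $N$.

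### C. Numerical Examples

Take $h=0.05\,$s and the noise radii $0.15$ per agent used in the simulations of [1], so that $r_p=0.3\,$m and $r_v=0.3\,$m/s. For an isolated pair with $d=20\,$m, Theorem 1 gives $\delta_1^*\ge4.38\,$m and $\delta_\infty^*\ge3.19\,$m. Such a pair cannot meet the $3\,$m requirement of [1] without positioning, even with exact ranging.

Table I evaluates the leading terms $\sqrt{A_qd}$ and $\sqrt{\bar A_qd}$ for smaller noises. A single entry means that they coincide. These are values of the formulas, not simulation results.

**Table I.** Leading terms of the accuracy bounds, in meters, for $d=20\,$m.

| $(r_p,\ hr_v)$ | $q=1$ | $q=2$ | $q=3$ | $4\le q\le\infty$ |
|---|---|---|---|---|
| (1 mm, 0) | 0.283 | 0.200 | 0.200 | 0.200 |
| (0, 1 mm) | 0.283–0.632 | 0.200–0.447 | 0.163–0.400 | 0.141 |

## V. Conclusion

Under deterministic path loss and small bounded noises, link outages alone suffice to hold a formation, and they need to occur only rarely. The optimal error of a link scales as the geometric mean of the spacing and the noise per step. We found its leading constant for every number of layers without velocity noise, and for at least four layers with it. Two and four layers, respectively, are the fewest that match exact ranging asymptotically.

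The exact constants for $q\le3$ with velocity noise, and for graphs with cycles, remain open. Fading, which blurs the boundary of the communication region, is not covered here.

## Appendix A: Proof of Theorem 1

*Step 1: A uniform error bound.* Suppose a policy achieves accuracy $\delta_0$, and let $\delta>\delta_0$. There is a finite noise prefix after which the error is at most $\delta$ at every later step, for every continuation. Otherwise each prefix could be extended to produce a further violation, and repeating this would give a noise sequence with infinitely many violations.

Fix such a prefix and restart the clock at its end. Then $p_k=\bar p_k+\xi_k$, where $\xi\in\mathcal X(r_p,r_v)$ is the drift caused by the subsequent noises and $\bar p_k$ is determined by the reports before step $k$. Every such drift gives $p_k\in\mathcal B[\Delta,\delta]$ for $k\ge1$.

Fix $\varepsilon\in(0,1)$ and suppose, for a contradiction, that

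$$
\delta^2<(1-\varepsilon)A_q(d-\delta). \tag{7}
$$

In particular, $\delta<d$.

*Step 2: Dividing the noise.* Let $a'=r_p$ if $q=1$, and $a'=0$ otherwise. Let $b'=r_v$ if $q\le3$, and $b'=0$ otherwise. Put $a=r_p-a'$, $b=r_v-b'$, and

$$
M=(1-\varepsilon)\frac{2a+hb}{4},\qquad Q=(1-\varepsilon)(a'+hb').
$$

By (5), $M+Q/q=(1-\varepsilon)A_q/4$. Consider the two drifts

$$
\xi_k^\pm=\zeta_k\pm(\eta_ke_2-m_ke_1),\qquad \eta_k=\frac{\varepsilon\sigma}{2}(k-1)_+,
$$

where $\zeta\in(1-\varepsilon)\mathcal X(a',b')$, $|m_k|\le M$, and $\zeta_k=0$, $m_k=0$ for $k\le1$. By Lemma 1(i), $\eta e_2\in\varepsilon\mathcal X(r_p,r_v)$ and $me_1\in(1-\varepsilon)\mathcal X(a,b)$. Both drifts are therefore admissible. We choose $\zeta_k$ and $m_k$ inductively so that they produce the same reports.

*Step 3: The induction.* Let $k\ge2$, and suppose the earlier reports agree. Then $\bar p_k$ and the radii at step $k$ are the same for both drifts. By Lemma 1(ii), the midpoint $x=\bar p_k+\zeta_k$ can be placed anywhere in a ball $\mathcal B[x_0,Q]$.

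The choice $m_k=0$ is admissible, so $x\pm\eta_ke_2\in\mathcal B[\Delta,\delta]$ for all such $x$. By convexity, $\mathcal B[x_0,Q]\subseteq\mathcal B[\Delta,\delta]$. If $\alpha,\beta$ are the first two coordinates of $x_0$, it follows that

$$
\alpha\ge d-\delta+Q,\qquad |\beta|+\eta_k\le\delta. \tag{8}
$$

Let $\kappa=\eta_k\beta/\alpha$. By (7) and (8),

$$
|\kappa|\le\frac{\delta^2}{4(d-\delta)}<M+\frac Qq .
$$

Choose $m_k$ as the point of $[-M,M]$ nearest to $\kappa$. Put $\phi=\eta_ke_2-m_ke_1$, $e=x_0/\|x_0\|$, and

$$
\omega=|\langle\phi,e\rangle|=|\kappa-m_k|\,\frac{\alpha}{\|x_0\|}.
$$

If $\omega=0$, take $x=x_0$. The two distances $\|x\pm\phi\|$ are then equal. This case always occurs when $Q=0$, and in particular when $q=\infty$.

If $\omega>0$, then $q\omega<Q$. Take $x=te$ with $|t-\|x_0\||\le Q$, so that $t>0$ by (8). The two squared distances are $(t\pm\omega)^2+\|\phi\|^2-\omega^2$. A radius $R$ gives different outcomes only if

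$$
|t-\omega|<R'\le t+\omega,\qquad\text{where } R'=\sqrt{R^2-\|\phi\|^2+\omega^2}.
$$

This confines $t$ to an interval of length $2\omega$. The $q$ radii thus exclude a set of length at most $2q\omega<2Q$, and some permitted $t$ gives equal reports.

The induction continues for all $k$. Since $\eta_k\to\infty$, this contradicts (8), so (7) is false. Letting $\varepsilon\downarrow0$ and $\delta\downarrow\delta_0$ gives $\delta_0^2\ge A_q(d-\delta_0)$. Hence $(\delta_0+A_q/2)^2\ge A_qd$. ∎

## Appendix B: Proof of Theorem 2

(i) Removing the link $(i,j)$ splits the tree into two parts. Give every agent of one part the noises $(w^p/2,w^v/2)$, and every agent of the other part their negatives. Relative positions within a part then depend only on the inputs. By induction, the reports of all other links are functions of earlier reports of $(i,j)$. The policy therefore induces a two-agent policy, and Theorem 1 applies.

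(ii) Let $\delta$ exceed the achieved accuracy, and apply Step 1 of Appendix A to all pairs. Write $p_{i,k}=\bar p_{i,k}+\xi_{i,k}$. By Lemma 1(i), an individual drift is admissible if it vanishes for $k\le1$ and has increments of norm at most $\sigma/4$.

Choose $e_1$ along a longest $\Delta_{ij}$, and let $J=e_2e_1^T-e_1e_2^T$. For $\varepsilon\in(0,1)$, set

$$
t=\frac{(1-\varepsilon)\sigma}{8\delta},\qquad
t_k=\min\Big\{t,\frac{\varepsilon\sigma(k-1)_+}{4d_{\max}}\Big\}.
$$

With $f_{i,k}=\bar p_{i,k}-\bar p_{1,k}-\Delta_{i1}$, define

$$
\xi^\pm_{i,k}=\pm t_kJ(\Delta_{i1}+f_{i,k}).
$$

As long as $\|f_{i,k}\|\le\delta$, the increments have norm at most $\varepsilon\sigma/4+2t\delta=\sigma/4$.

Suppose both drifts are admissible and give the same reports before step $k\ge1$. Then they share the values $\bar p_{i,k}$. Replacing $f_{i,k}$ by zero at step $k$ gives two admissible continuations whose mean positions are $\bar p_{i,k}$. By convexity, all pairwise errors of $\bar p_{\cdot,k}$ are at most $\delta$, so the stated continuations are also admissible.

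The two relative positions of each pair are $(I\pm t_kJ)(\bar p_{i,k}-\bar p_{j,k})$. They have equal norms because $J$ is skew-symmetric. The reports therefore agree at step $k$.

Once $t_k=t$, the two relative positions of the longest pair differ by at least $2t(d_{\max}-\delta)$ and by at most $2\delta$. Hence $\delta^2\ge(1-\varepsilon)(\sigma/8)(d_{\max}-\delta)$. Conclude as in Appendix A. ∎

## Appendix C: Proof of Proposition 1

*Tracking phase.* Select $F'$ at every step. This phase is a standard adaptive quantizer. Its use of a long lag to reduce the $\ell^1$ norm of the predictor is borrowed from sigma-delta filters [13].

If $r_v=0$, predict $Y_k$ by $Y_{k-1}$, and put $\lambda=1$, $g=r_p$. If $r_v>0$, predict it by $(5Y_{k-1}-Y_{k-5})/4$, and put $\lambda=3/2$, $g=2r_p+\frac52hr_v$. In both cases the prediction error is at most $g$. In the second case, this holds because the error is the last increment of $\xi$ minus the mean of the preceding four, and increments $j$ steps apart differ by at most $2r_p+jhr_v$.

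Let $L_k$ and $\ell_k$ be the lengths of the intervals known to contain $Y_k$ before and after step $k$. For the first five steps, the given estimate yields $\ell_k\le14E\rho$. Afterwards, use $q_0=\min\{q,3\}$ thresholds to divide the prior interval into equal parts. Then

$$
L_k\le\lambda\max\{\ell_{k-1},\ell_{k-5}\}+2g,\qquad \ell_k\le\frac{L_k}{q_0+1}+2\iota .
$$

Every five steps, the excess over the fixed point of this recursion contracts by the factor $\lambda/(q_0+1)\le3/4$. The fixed point for $L_k$ is at most $L^*+12\iota$, where

$$
L^*=\frac{2g(q_0+1)}{q_0+1-\lambda}\le20\rho .
$$

Thus $L_k\le L^*+\gamma\rho$ after $C(1+\ln(E/\gamma))$ steps. Since $F'\in[0,12\rho]$, two further steps give (b).

*Decision when $q=1$, or when $r_v>0$ and $q\le3$.* In these cases $L^*=\bar A_q$. At the next step, $\xi_k+F'$ lies in a known interval of length at most $\bar A_q+\gamma\rho$. Select $F$ and compare $Y_k$ with the midpoint of that interval. The outcome "above" implies

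$$
F-F'\ge-(\bar A_q+\gamma\rho)/2-\iota ,
$$

and "below" implies the mirrored inequality. This gives (a).

*Decision when $r_v>0$ and $q\ge4$.* Alternate between $F$ and $F'$. By (b) and linear extrapolation, the first two values of $Y$ lie in known intervals of length at most $C\rho$. For later steps, put $Z_k=2Y_{k-1}-Y_{k-2}$. Then

$$
\big|Y_k-Z_k\mp2(F-F')\big|\le\sigma, \tag{9}
$$

with the upper sign when $F$ is selected at step $k$. Since $\bar A_q=\sigma$, assertion (a) follows as soon as we learn, for one $k$, that

$$
Y_k-Z_k\ge-\gamma\rho\quad\text{or that}\quad Y_k-Z_k\le\gamma\rho. \tag{10}
$$

Before step $k$, the value $Z_k$ lies in a known interval $[Z^-,Z^+]$ of length $2\ell_{k-1}+\ell_{k-2}$. If this length is at most $\gamma\rho$, one threshold at the midpoint establishes one of the inequalities (10).

Otherwise, place four equally spaced thresholds from $Z^-+\gamma\rho/2$ to $Z^+-\gamma\rho/2$. The outcome "above the highest" or "below the lowest" establishes one of the inequalities (10). In every other outcome, two adjacent thresholds bracket $Y_k$ up to $\iota$, so

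$$
\ell_k\le\frac{2\ell_{k-1}+\ell_{k-2}-\gamma\rho}{3}+2\iota
\le\max\{\ell_{k-1},\ell_{k-2}\}-\frac{\gamma\rho}{4}.
$$

Lengths are nonnegative, so a decision is reached within $C/\gamma$ steps.

*Decision when $r_v=0$ and $q\ge2$.* Proceed in the same way with $Z_k=Y_{k-1}$ and only the two outer thresholds. Inequality (9) becomes $|Y_k-Z_k\mp(F-F')|\le r_p=\bar A_q/2$, so (10) again gives (a). An undecided step gives $\ell_k\le\ell_{k-1}-\gamma\rho+2\iota$, and a decision is reached within $C/\gamma$ steps.

All intervals used have length at most $CE\rho$ and lie within $C\rho$ of $Y_k$, which bounds the thresholds as claimed. Idle steps pad the test to length $K$. ∎

## Appendix D: Proof of Theorem 3

Rescale lengths so that $d=1$, and take $\gamma<1$. Put $D=\sqrt{\bar A_q+4\gamma\rho}$, so that $\rho\le D^2\le24\rho$. We prove the error bound $(1+4\gamma)D$. This is at most $(1+4\gamma)^{3/2}\sqrt{\bar A_q}$, so (i) follows by starting from a smaller $\gamma$. All of $z$, $\xi$, and the noises are taken to be zero at negative times.

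*Step 1: Constants.* Fix a finite set $\Theta$ of unit vectors in $\mathbb R^{n-1}$ such that

$$
\max_{\theta\in\Theta}\langle x,\theta\rangle\ge(1-\gamma/48)\|x\|\quad\text{for all }x. \tag{11}
$$

With $K$ from Proposition 1, let $K_1=|\Theta|K+1$ and $B=\lceil6K_1/\gamma\rceil$. An epoch consists of $|\Theta|$ tests followed by $2B+1$ rest steps.

Each test will be applied to the radial drift $\xi^1$. By Proposition 1(b) and the bound $\sigma\le2\rho$ on second differences, linear extrapolation over $j$ steps estimates $\xi^1$ with error at most $C(j+1)^2\rho$. The first test extrapolates from $\xi_{-1}=\xi_0=0$. Every test therefore has the estimate it requires if

$$
E\ge C(2K+2B+2)^2 .
$$

Since $K$ and $B$ grow only logarithmically in $E$, such an $E$ exists and depends only on $n$ and $\gamma$. Fix it. From now on, constants in $O(\cdot)$ depend only on $n$ and $\gamma$, and $\rho$ is sufficiently small.

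*Step 2: Induction hypothesis.* At the start $k_0$ of an epoch, define

$$
\hat\nu=-\frac{z_{k_0}-z_{k_0-H}}{H},\qquad H=\lceil\rho^{-1/4}\rceil .
$$

Assume that:

- all errors so far are at most $(1+4\gamma)D$;
- $X:=\xi^\perp_{k_0}$ lies in a known set $S$ of diameter at most $D$;
- $\|hV_{k_0}+\hat\nu\|\le D$.

These conditions hold at $k_0=0$. By the first, $\hat\nu$ is within $10D/H$ of the mean increment of $\xi$ over the last $H$ steps. Increments $j$ steps apart differ by at most $(j+2)\rho$. Hence, throughout the epoch and at its two ends,

$$
\xi_{k+1}-\xi_k=\hat\nu+O(\rho^{3/4}),\qquad
\xi_k=\xi_{k_0}+(k-k_0)\hat\nu+O(\rho^{3/4}). \tag{12}
$$

*Step 3: The tests.* Let $\mathcal K\supseteq S$ be a body of constant width $D$. To *occupy* $s\in\mathcal K$ at step $k$ means to set $z_k^\perp=-s-(k-k_0)\hat\nu^\perp$. By (12), this gives

$$
p_k^\perp=X-s+O(\rho^{3/4}),\qquad \|X-s\|\le D .
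$$

If also $z^1_k+\xi^1_k=O(\rho)$, then the error is at most $D+O(\rho^{3/4})$, and expanding the norm gives

$$
\|p_k\|=1+z_k^1+\xi_k^1+\tfrac12\|X-s\|^2+O(\rho^{5/4}). \tag{13}
$$

For each $\theta\in\Theta$, take $s,s'$ from Lemma 2 and run Proposition 1 with

$$
F=\tfrac12\|X-s\|^2,\qquad F'=\tfrac12\|X-s'\|^2 .
$$

Both lie in $[0,12\rho]$. The policy selects between them by occupying $s$ or $s'$.

When the test requests thresholds $b_1,b_2,\dots$ at step $k$, set $z^1_k=-b_1$ and use the radii $R_l=1+b_l-b_1$. At a step without thresholds, let $-z^1_k$ be the available estimate of $\xi_k^1$. All unused radii equal $1$. In both cases $z^1_k+\xi^1_k=O(\rho)$. By (13), the reports perform the requested comparisons with tolerance $O(\rho^{5/4})\le\iota$. For $q=1$ the radius is always $1$.

*Step 4: Contraction.* With $o=(s+s')/2$, we have $F-F'=D\langle X-o,\theta\rangle$. Also $|\langle x-o,\theta\rangle|\le D/2$ on $\mathcal K$. The points of $\mathcal K$ consistent with assertion (a) therefore have width in direction $\theta$ at most

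$$
\frac D2+\frac{\bar A_q/2+\gamma\rho}{D}=D-\frac{\gamma\rho}{D}\le\Big(1-\frac{\gamma}{24}\Big)D .
$$

By (11), the set of points consistent with all tests has diameter at most $(1-\gamma/48)D$. It contains $X$. By (12), a known translate of it, enlarged by $O(\rho^{3/4})$, contains the lateral drift at the end of the epoch. Since $D\ge\sqrt\rho$, this new set has diameter at most $D$.

*Step 5: The rest.* Put $\tilde z_k=z_k+(k-k_0)\hat\nu$ and $\chi_k=hV_k+\hat\nu$. By (3), (4), and (12),

$$
p_k-\Delta=\tilde z_k+\xi_{k_0}+O(\rho^{3/4}),\qquad
\chi_{k+1}=-\chi_k+2(\tilde z_{k+1}-\tilde z_k). \tag{14}
$$

In the first rest step, move $\tilde z$ by $-2\gamma De_1$. Up to this step all errors are at most $5D$, so the increments of $\tilde z$ have norm at most $11D$. The current value $\chi$ thus satisfies $\|\chi\|\le D+22K_1D\le24K_1D$.

Let $\varphi=\chi/(4B)$, so that $\|\varphi\|\le\gamma D$. Move $\tilde z$ by $\varphi$ and back, $B$ times. By (14), each round trip subtracts $4\varphi$ from $\chi_k$, so $\chi_k=0$ at the end of the epoch. By (12), the next value of $\hat\nu$ differs from the present one by $O(\rho^{3/4})\le D$. This restores the third hypothesis.

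During the rest, the error is at most $D+3\gamma D+O(\rho^{3/4})\le(1+4\gamma)D$. This completes the induction and proves (i).

Throughout the epoch, $\chi_k=O(\sqrt\rho)$. Since $hv_k=\chi_k+O(\rho^{3/4})$ and $h^2u_k=\chi_{k+1}-\chi_k$, claim (ii) follows.

Finally, during the rest we have $0<p_k^1\le1-\gamma D+O(\rho^{3/4})$ and $\|p_k^\perp\|^2=O(\rho)$. Hence $\|p_k\|<1$, and every layer is decoded. The tests occupy a fraction at most $K_1/(2B)\le\gamma$ of each epoch, which proves (iii). ∎
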